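# One Bit per Client: The Memory Cost of Variance Reduction without Full Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard optimal methods for nonconvex finite sums either compute full gradients or store a gradient for each of the $n$ components. We determine how much memory is needed when full gradients are unavailable. Suppose that components (clients) are sampled uniformly and that $S\le n$ bits survive between rounds. We prove that finding an $\varepsilon$-stationary point takes
$$\tilde\Theta\Big(\frac{n^2}{S}+\frac{n}{\sqrt S}\cdot\frac{\zeta\Delta}{\varepsilon^2}\Big)$$
client participations, where $\zeta$ is the Hessian heterogeneity and $\Delta$ is the initial gap. This holds from polylogarithmic dimension on, provided the memory can hold a few vectors. The lower bound covers arbitrary randomized algorithms with adaptive local steps. Thus, up to logarithms, one bit per client is necessary and sufficient for the optimal $\sqrt n$ rate. The main tool is a sharp time–space lower bound for estimating the mean of a finite population.

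## 1 Introduction

We seek a point with $\|\nabla f(x)\|\le\varepsilon$ for the smooth, possibly nonconvex objective
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
when each round gives access to only a random subset of the components.

### 1.1 Variance reduction

SARAH, SPIDER and PAGE [1–3] need $O(n+\sqrt n\,\varepsilon^{-2})$ gradients and store a few vectors, but they repeatedly compute $\nabla f$ exactly. SAGA [4] avoids this by keeping a table of $n$ gradients. ZeroSARAH [5] and SLEDGE [6] use such a table to reach the $\sqrt n$ rate. Peng, Tang and Jia [7] proved that this rate is optimal for individually smooth components when memory is unlimited.

Oko, Akiyama, Murata and Suzuki [6] name the table as a shortcoming of SLEDGE, and observe that it is the customary price of avoiding full gradients. Other methods reduce storage by using reshuffled passes [8] or nested sums [9]. Online SPIDER needs neither a table nor full gradients, but its rate is $\varepsilon^{-3}$. This leaves the question of whether random sampling, small memory and the optimal rate can be had together.

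### 1.2 Federated learning

The question is concrete in cross-device federated learning, where the server does not decide which clients are available. FLEDGE [6] combines client sampling with local steps and needs $\tilde O(n+\sqrt n\,\zeta\Delta/\varepsilon^2)$ participations. It keeps a vector for every client. Stateless methods such as Mime [10] keep nothing per client and converge more slowly at high accuracy. We show that some per-client state is unavoidable.

### 1.3 Memory lower bounds

Memory lower bounds for convex optimization, such as [11, 12], concern the dependence on $d$ for a single function. Closer to our work is the random-query model of Raz and Zhan [13], in which a machine reads uniformly random entries of an $n$-bit string. They proved that exact majority needs about $n^2/S$ samples at zero error, and Dinur [14] proved this for bounded error. Garg, Sundaresan and Velusamy [15] recently developed an information measure for this model.

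The exact-majority bound is not enough here. Smoothness forces us to consider majority with a gap of order $\sqrt S$, and reducing that problem to exact majority by duplicating entries loses a factor $S$.

### 1.4 Our contributions

| Result | Participations | Memory | Full gradient |
|---|---|---|---|
| SPIDER, PAGE [2, 3] | $n+\sqrt nL\Delta/\varepsilon^2$ | $O(d)$ words | Repeatedly |
| ZeroSARAH [5] | $n+\sqrt nL\Delta/\varepsilon^2$ | $O(nd)$ words | Once |
| FLEDGE [6] | $n+\sqrt n\zeta\Delta/\varepsilon^2$ | $O(nd)$ words | Once |
| Lower bound [7], counting gradients | $n+\sqrt nL\Delta/\varepsilon^2$ | Unlimited | Allowed |
| **Theorems 1 and 2 (upper and lower)** | $n^2/S+n\zeta\Delta/(\sqrt S\varepsilon^2)$ | $S\le n$ bits | Never |

*Table 1. Constants and logarithms are omitted.*

(i) We prove a lower bound for every memory size (Theorem 2). An algorithm that stores $\tilde O(1)$ vectors in dimension $d\le n$ needs $\tilde\Omega(n\zeta\Delta/(\sqrt d\,\varepsilon^2))$ participations.

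(ii) We match the lower bound up to one logarithmic factor (Theorem 1). In particular, $n$ bits can replace the gradient table.

(iii) We prove that majority with gap $r$ needs $\Omega(n^2/(r^2+S))$ random samples (Theorem 3). This extends the bound of [14] to every gap and is our main technical result.

## 2 Preliminaries

The components are twice continuously differentiable, and $x^0=0$.

**Assumption 1 (Smoothness).** $\|\nabla^2f_i(x)\|\le L$ for all $i,x$.

**Assumption 2 (Initial gap).** $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 3 (Hessian heterogeneity).** $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $i,j,x$.

We take $0<\zeta\le L$, doubling $L$ if necessary. A bound $G\ge\max_i\|\nabla f_i(0)\|$ is used only to choose a word length.

**Definition ($(p,q,S)$-algorithm).** In each round, the algorithm receives an independent uniform $p$-subset of $[n]$, called the *cohort*. It makes up to $q$ adaptive value and gradient queries to members of the cohort, using unlimited scratch space. It then keeps a state of $S$ bits, which includes anything stored at the clients. It knows the round number and has free access to a random seed independent of the cohorts. After a fixed number of rounds, it computes its output from its state and seed. The number of *participations* $N$ is $p$ times the number of rounds.

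The algorithm sees the identities of the clients but cannot choose them. We write
$$K=\frac{\zeta\Delta}{\varepsilon^2},\qquad n_S=\frac{n^2}{\min\{S,n\}} .$$
The letters $c,C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants.

## 3 Proposed Method: SWEEP

### 3.1 Algorithm description

The method combines known parts: the SARAH recursion [1], corrected local steps [6, 10], an anchor gradient accumulated in the background [8], and the memory-bounded coupon collector [13].

We describe it for independent uniform draws of clients. A cohort simulates $p$ such draws: sample their pattern of repetitions privately, then fill it with distinct random members of the cohort.

Set
$$m=\min\{n,\lfloor S/2\rfloor\},\quad T=\lceil25000K\rceil,\quad E=\lceil L/\zeta\rceil,\quad\gamma=\varepsilon/(1000L).$$
A *sweep at $y$* splits $[n]$ into $\lceil n/m\rceil$ windows of at most $m$ clients. It spends $\lceil n\ln(12nT)\rceil$ consecutive draws on each window. Using an $m$-bit map, it adds $\nabla f_i(y)/n$ to an accumulator the first time that each member $i$ of the current window appears. Let $b$ be the least integer such that $b^2$ draws suffice for a sweep.

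**Algorithm 1 (SWEEP).** Run a sweep at $x^0$ and call the result $v^0$. Set $D=0$ and start another sweep at $x^0$. For $t=1,\dots,T$:

1. Draw a client $i$. From $x=x^{t-1}$, take $E$ steps $x\leftarrow x-\gamma g/\|g\|$, where $g=v^{t-1}+\nabla f_i(x)-\nabla f_i(x^{t-1})$. Call the result $x^t$. If $g=0$, use any unit direction.
2. Draw $b$ clients and let $\delta^t$ be their average of $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$. Set $v^t=v^{t-1}+\delta^t$ and $D\leftarrow D+\delta^t$.
3. Give $b$ further draws to the running sweep.
4. If $b$ divides $t$, replace $v^t$ by the sweep result plus $D$. Reset $D$ and start a sweep at $x^t$.

Output the starting point of one of the $TE$ local steps, chosen uniformly in advance.

### 3.2 Convergence guarantee

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $K\ge2$, and*
$$S\ge Cd\log\big(nd(1+G/\varepsilon)L\Delta/\varepsilon^2\big).$$
*For every $p\le n$, SWEEP can be implemented as a $(p,p(E+1),S)$-algorithm. With probability at least $2/3$, it finds an $\varepsilon$-stationary point using*
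$$N=O\Big(n_S\log(nK)+\sqrt{n_S\log(nK)}\,K\Big)$$
*participations and $O(N+L\Delta/\varepsilon^2)$ gradients.*

With $n$ bits and a few vectors, this recovers the first-order rate of SLEDGE up to logarithms.

## 4 Lower Bound

**Theorem 2.** *Let $K\ge2$, $n\ge\log^6K$, $p\le\min\{n/4,cn_S\}$, and*
$$C\log K\,\log(nKq)\le d\le S.$$
*Suppose that a $(p,q,S)$-algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Then*
$$N\ge c\big(n_S+\sqrt{n_S}\,K\big).$$
*In the hard instances, $G$ and $\sup_{i,x}\|\nabla f_i(x)-\nabla f(x)\|$ are $O(\sqrt{n_S}\,\varepsilon)$.*

So $n$ clients with $S$ bits of memory are as hard as $n_S$ clients with unlimited memory. The local budget $q$ enters only through a logarithm in the dimension. When $S\le cn$, the bound holds even if every round contacts a quarter of the population.

**Estimating a mean.** For $s\equiv n\pmod 2$, define the slice $\mathcal A_s=\{a\in\{\pm1\}^n:\sum_ia_i=s\}$.

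**Theorem 3.** *Let $1\le p\le n/4$, $S\ge1$, and $1\le r\le n$ with $r\equiv n\pmod2$. In each round, a machine sees an independent uniform $p$-subset $I$ and the entries $a_I$, and keeps $S$ bits. Consider its state after $N$ participations, with $a$ uniform on $\mathcal A_r$ or on $\mathcal A_{-r}$. For every fixed seed, the total variation distance between the two laws is at most*
$$C\left(\frac{N(r^2+\min\{S,n\})}{n^2}\right)^{1/4}.$$

Counting distinguishes the two cases with $O(n^2/r^2)$ samples, and a sweep does so with $O(n_S\log n)$. For $S\ge C\log n$, the better of these two methods is therefore optimal up to a logarithm.

We outline the proof. A small memory rarely notices that one given client is absent, so it rarely notices that this client's bit has been flipped. However, applying this observation $r$ times loses a factor depending on $r$. A similar obstacle arises for Gap-Hamming distance [16]. We instead build a flow on the cube that uses only unnoticed flips, and show that it is nearly conserved from one slice to the next. The cost of discarding the noticed flips is then paid only at the two ends.

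For Theorem 2, we take $r\asymp\sqrt{\min\{S,n\}}$ and arrange about $K/\sqrt{n_S}$ estimation problems that must be solved in order. Each costs about $n_S$ participations.

**The PL condition.** Suppose also that $\|\nabla f\|^2\ge2\mu(f-f^*)$, and put $\kappa=\zeta/\mu$.

**Corollary 4.** *Let $\kappa\ge C$ and $\varepsilon'\le\Delta/\kappa$. Under the conditions of Theorem 2 with $K$ replaced by $\kappa$, reaching $f-f^*\le\varepsilon'$ with probability $2/3$ requires $\Omega(n_S+\sqrt{n_S}\,\kappa/\log^2\kappa)$ participations. If $S/d$ exceeds a polylogarithm of the parameters and $q\ge p(E+1)$, then $\tilde O((n_S+\sqrt{n_S}\,\kappa)\log(\Delta/\varepsilon'))$ suffice.*

## 5 Conclusion

Under uniform sampling, giving up full gradients at the optimal rate costs about one bit per client. With less memory, the $\varepsilon^{-2}$ term grows by the factor $\sqrt{n/S}$. We have not closed the remaining logarithmic gaps or determined the corresponding trade-off for second-order stationary points.

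## References

[1] Nguyen, Liu, Scheinberg, Takáč. SARAH. ICML 2017.

[2] Fang, Li, Lin, Zhang. SPIDER. NeurIPS 2018.

[3] Li, Bao, Zhang, Richtárik. PAGE. ICML 2021.

[4] Defazio, Bach, Lacoste-Julien. SAGA. NeurIPS 2014.

[5] Li, Hanzely, Richtárik. ZeroSARAH. arXiv:2103.01447.

[6] Oko, Akiyama, Murata, Suzuki. Versatile single-loop method for gradient estimator. arXiv:2209.00361.

[7] Peng, Tang, Jia. Dense weak hiding. arXiv:2609.00045.

[8] Ying, Yuan, Sayed. Variance-reduced stochastic learning under random reshuffling. IEEE Trans. Signal Process., 2020.

[9] Sokolov, Condat, Richtárik. SILAGE. arXiv:2606.15832.

[10] Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. NeurIPS 2021.

[11] Marsden, Sharan, Sidford, Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[12] Menart, Nikolov, Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

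[13] Raz, Zhan. The random-query model and the memory-bounded coupon collector. ITCS 2020.

[14] Dinur. Time-space lower bounds for bounded-error computation in the random-query model. SODA 2024.

[15] Garg, Sundaresan, Velusamy. XOR-functions and beyond in the random query model. arXiv:2611.04353.

[16] Chakrabarti, Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. STOC 2011.

[17] Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[18] Raghavendra, Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[19] Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM 2009.

[20] Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

## Appendix A. Tools: Proof of Theorem 3

We may assume $N(r^2+\min\{S,n\})\le n^2/64$, since otherwise the claim is trivial.

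First let $N\le n/4$. The machine sees at most $N$ entries, drawn without replacement. Since $r\le n/8$, the conditional mean of each new entry lies in $[-1/2,1/2]$ under both hypotheses, and the two means differ by $O(r/n)$. The total KL divergence is $O(Nr^2/n^2)$, and Pinsker's inequality gives the claim.

From now on $N>n/4$, and hence $S<n$.

### A.1 Blocks and deleted clients

Group the rounds into $R\le12N/n$ blocks of at most $\lfloor n/(4p)\rfloor$ rounds. Then
$$RS\le n/2,\qquad r\le r_0:=\sqrt{n/R}\le\sqrt n.$$

For each block, draw an independent uniform $X\in\{\pm1\}^n$ and call $i$ *visible* if $X_i=-1$. Simulate the block as follows. Draw its cohorts privately, and map their union into the visible set by a uniform injection. If fewer than $n/4$ clients are visible, leave the state unchanged instead. By symmetry, the simulation has the correct law outside an event of probability at most $Re^{-n/8}$, which the claimed bound absorbs.

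The *message* of a block consists of:

- the state $M$ at the end of the block;
- an independent random set $Z$, uniform given its size, with $|Z|$ uniform on $\{0,\dots,S-1\}$;
- the list of visible members of $Z$.

The transcript $\Pi$ is the sequence of messages. It suffices to compare the laws of $\Pi$.

Extend the process to $a\in\{-1,0,1\}^n$ by making $i$ invisible whenever $a_i=0$. For a fixed transcript, let $Q_t(a)$ be the transition probability of its $t$-th message. Put $Q_{\le t}=\prod_{t'\le t}Q_{t'}$ and $Q=Q_{\le R}$. Setting $a_i=0$ is equivalent to conditioning on $X_i=1$. Thus
$$Q_t(a)\ge\tfrac12Q_t(a^{i\to0}).\tag{1}$$
Comparing an input with one in which a coordinate is absent is familiar from multiparty disjointness [19].

For $a\in\{\pm1\}^n$ with $Q_t(a)>0$, let $m_t$ and $c_t$ be the mean vector and covariance matrix of the block's $X$ given the message. For $i\ne j$, Bayes' rule gives
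$$w_{t,i}:=\frac{Q_t(a^{i\to0})}{Q_t(a)}=1+m_{t,i},\qquad w_{t,ij}:=\frac{Q_t(a^{i,j\to0})}{Q_t(a)}=w_{t,i}w_{t,j}+c_{t,ij}.$$
Put $g_{t,ij}=\sqrt{w_{t,ij}}-\sqrt{w_{t,i}w_{t,j}}$, so that $|c_{t,ij}|\le4|g_{t,ij}|$.

On sequences indexed by blocks, use the norm
$$\|\xi\|_*=\max_t|\xi_1+\dots+\xi_t|+\Big(\sum_t\xi_t^2\Big)^{1/2}.$$
Omitting the index $t$ denotes the whole sequence. Define
$$D_{ij}=\|c_{ij}\|_*^2+\sum_tg_{t,ij}^2.$$
We write $\mathbb E_a$ for expectation over transcripts on input $a$.

**Lemma 5.** *For every $a\in\{\pm1\}^n$,*
$$\sum_i\mathbb E_a\|m_i\|_*^2\lesssim RS,\qquad\sum_{i\ne j}\mathbb E_aD_{ij}\lesssim Rn.$$

*Proof.* Fix $a$ and the messages before block $t$. The next message carries at most $2S$ bits of information about $X$, whose coordinates are independent. Pinsker's inequality gives $\mathbb E\|m_t\|^2\le4S$. Also $\mathbb Em_t=0$, so Doob's inequality yields the first claim.

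Let $\Gamma_t=\mathbb E\,m_tm_t^\top$. The law of total covariance gives $0\preceq\Gamma_t\preceq I$ and $\mathbb Ec_{t,ij}=-\Gamma_{t,ij}$ for $i\ne j$. In particular,
$$\|\Gamma_t\|_F^2\le\operatorname{tr}\Gamma_t\le4S.$$

Next we use the pinning argument of [17, 18]. Order the coordinates at random. Let $e_k$ be the average entropy, in nats, of coordinate $k+1$ of $X$ given $M$ and the first $k$ coordinates. The numbers $\ln2-e_k$ are nonnegative and nondecreasing, and they sum to $I(X;M)\le S$. Hence
$$e_0-e_S\le\frac S{n-S}\le\frac{2S}n.$$
The difference $e_k-e_{k+1}$ is the average of $I(X_i;X_j\mid M,X_Z)$ over $|Z|=k$ and distinct $i,j\notin Z$. Pairs meeting $Z$ contribute zero. Averaging over $k<S$ gives
$$\sum_{i\ne j}I(X_i;X_j\mid\text{message})\le2n.$$

Now $g_{t,ij}^2/4$ is one term in the squared Hellinger distance between the posterior of $(X_i,X_j)$ and the product of its marginals. That distance is at most the KL divergence. Therefore $\sum_{i\ne j}\mathbb Eg_{t,ij}^2\le8n$, and $\sum_{i\neq j}\mathbb Ec_{t,ij}^2\lesssim n$.

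Finally, $c_{t,ij}+\Gamma_{t,ij}$ is a martingale difference sequence. Apply Doob's inequality to it, and Cauchy–Schwarz to $\sum_t|\Gamma_{t,ij}|$. This gives $\sum_{i\ne j}\mathbb E_aD_{ij}\lesssim Rn+R^2S\lesssim Rn$. ∎

### A.2 A flow on the cube

Put $\ell_{t,i}=\ln w_{t,i}$. Consider an edge of the cube in direction $i$, with endpoints $a^+,a^-$ and midpoint $a^0$. If $Q(a^0)>0$, then $Q(a^\pm)>0$ by (1), and we set
$$\chi^\pm=\big(1-\|\ell_i(a^\pm)\|_*\big)_+ .$$
Otherwise set $\chi^\pm=0$. Define $h_i=\chi^+\chi^-$. This number depends on the transcript and on $a_{-i}$, but not on $a_i$. The *flow* on the edge is $h_iQ(a^0)$.

Let $P_s$ be the average of $Q(a)$ over $\mathcal A_s$. Let $\Phi_s$ be the average flow over the edges between $\mathcal A_{s-1}$ and $\mathcal A_{s+1}$. Both are measures on transcripts.

**Lemma 6.** *Both $\|P_r-\Phi_{r-1}\|_1$ and $\|P_{-r}-\Phi_{-r+1}\|_1$ are $O(\sqrt{RS/n})$.*

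*Proof.* We claim that
$$|\chi^\pm Q(a^0)-Q(a^\pm)|\lesssim Q(a^\pm)\,\|m_i(a^\pm)\|_*.$$
If $\|m_i\|_*\le1/2$, this follows from $\|\ell_i\|_*\le2\|m_i\|_*$ and $Q(a^0)/Q(a^\pm)=e^{\sum_t\ell_{t,i}}$. Otherwise it follows from $\chi^\pm Q(a^0)\le eQ(a^\pm)$.

Sum over transcripts. Since $Q(a^0)$ and $Q(a^\pm)$ each have mass one, we also obtain $\|(1-\chi^\pm)Q(a^0)\|_1\lesssim\mathbb E_{a^\pm}\|m_i\|_*$. Consequently,
$$\|h_iQ(a^0)-Q(a^\pm)\|_1\lesssim\mathbb E_{a^+}\|m_i\|_*+\mathbb E_{a^-}\|m_i\|_*.$$
Average over the edges between the two slices. Each endpoint is uniform on its slice, and given that endpoint, $i$ is uniform on at least $n/4$ coordinates. Lemma 5 and Cauchy–Schwarz finish the proof. ∎

For $a\in\{\pm1\}^n$, define
$$W_i=h_i\frac{Q(a^{i\to0})}{Q(a)}\in[0,e],\qquad\Psi=\sum_ia_iW_i,$$
with $W_i=0$ when $h_i=0$. The measure $\Phi_{s\mp1}$ is the average over $a\in\mathcal A_s$ of
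$$Q(a)\,\frac2{n\pm s}\sum_{i:\,a_i=\pm1}W_i.$$
Write $\mathbb E_s$ for the average of $\mathbb E_a$ over $\mathcal A_s$. For $|s|\le r$, it follows that
$$\|\Phi_{s+1}-\Phi_{s-1}\|_1\lesssim\frac{\mathbb E_s|\Psi|+|s|}n.\tag{2}$$

### A.3 Approximate conservation of the flow

For $i\ne j$, define
$$U_{ij}=\sum_t\frac{c_{t,ij}}{w_{t,i}w_{t,j}}$$
if $h_ih_j>0$, and $U_{ij}=0$ otherwise. Each matrix $c_t$ is positive semidefinite with diagonal at most one. Apply it to the vector with entries $a_iW_i/w_{t,i}$, taken to be zero when $h_i=0$. These entries are bounded by $e^2$. Summing over $t$ gives $\sum_{i\ne j}a_ia_jW_iW_jU_{ij}\ge-e^4Rn$. Hence
$$\Psi^2\le CRn+\sum_{i\ne j}a_ia_jW_iW_j(1+U_{ij}).\tag{3}$$

The last sum nearly cancels on each two-dimensional face of the cube. To localize near the middle slices, put $\pi(s)=1/\cosh(s/r_0)$.

**Lemma 7.** *Fix $i\ne j$ and all other entries of $a$, and let $s$ be the sum of those entries. Write $(x,y)=(a_i,a_j)$. Then*
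$$\sum_\Pi\Big|\sum_{x,y=\pm1}xy\,\pi(s+x+y)\,Q(x,y)\,W_iW_j(1+U_{ij})\Big|\lesssim\pi(s)\Big(r_0^{-2}+\sum_{x,y=\pm1}\mathbb E_{xy}D_{ij}\Big),$$
*where each summand is evaluated at its own corner $(x,y)$.*

*Proof.* Call a corner *active* if $h_ih_j>0$ there. Only active corners contribute. Fix a transcript with an active corner $(x_0,y_0)$.

If $Q_t(0,0)>0$, then all nine values of $Q_t$ on this face are positive by (1). At each corner, we may then define
$$H_t=\ln\frac{w_{t,ij}}{w_{t,i}w_{t,j}}.$$
The following identities hold at $(x,y)$:
$$\ell_{t,i}+H_t=\ln\frac{Q_t(0,0)}{Q_t(x,0)},\qquad\ell_{t,j}+H_t=\ln\frac{Q_t(0,0)}{Q_t(0,y)},\tag{4}$$
$$Q_t(0,0)=Q_t(x,y)\,e^{\ell_{t,i}+\ell_{t,j}+H_t},\tag{5}$$
$$c_{t,ij}=e^{\ell_{t,i}+\ell_{t,j}}(e^{H_t}-1),\qquad Q_t(x,y)\,g_{t,ij}^2=Q_t(0,0)(1-e^{-H_t/2})^2.\tag{6}$$

Let $\mathcal H_t$ be the maximum of $\|(H_1,\dots,H_t)\|_*$ over the four corners, with $\mathcal H_t=\infty$ if $Q_{\le t}(0,0)=0$. Let $D_{\le t}$ be $D_{ij}$ computed from the first $t$ blocks. Both are nondecreasing in $t$.

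We claim that if $\mathcal H_t\le3$, then at every corner
$$Q_{\le t}(x,y)\asymp Q_{\le t}(0,0),\qquad\|(H_1,\dots,H_t)\|_*^2\lesssim D_{\le t}.\tag{7}$$
Indeed, activity bounds the norms of $\ell_i(\pm1,y_0)$ and $\ell_j(x_0,\pm1)$ by one. The first expression in (4) does not depend on $y$, and the second does not depend on $x$. So all eight $\ell$-sequences, truncated at $t$, have norm at most seven. Now (5) gives the first assertion. By (6), for each $t'\le t$,
$$|H_{t'}|\lesssim|c_{t',ij}|,\qquad|H_{t'}-c_{t',ij}|\lesssim|c_{t',ij}|\big(|H_{t'}|+|\ell_{t',i}|+|\ell_{t',j}|\big).$$
Summing and using Cauchy–Schwarz gives the second assertion.

*Transcripts with $\mathcal H:=\mathcal H_R\le1$.* At an active corner,
$$Q\,W_iW_j=Q(0,0)\,h_i(y)h_j(x)\,e^{-\sum_tH_t},\qquad U_{ij}=\sum_t(e^{H_t}-1)=\sum_tH_t+O(\mathcal H^2).$$
Therefore, at every corner,
$$Q\,W_iW_j(1+U_{ij})=Q(0,0)\,h_i(y)h_j(x)\big(1+O(\mathcal H^2)\big).$$
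Taylor's theorem gives $\pi(s+x+y)=\pi(s)e^{\beta(x+y)}(1+O(r_0^{-2}))$, where $\beta=(\ln\pi)'(s)$ satisfies $|\beta|\le1/r_0$. So the inner sum of the lemma equals $\pi(s)Q(0,0)$ times
$$\Big(\sum_xxe^{\beta x}h_j(x)\Big)\Big(\sum_yye^{\beta y}h_i(y)\Big)+O(\mathcal H^2+r_0^{-2}).$$
By (4) and the triangle inequality, $|h_i(1)-h_i(-1)|\le4\mathcal H$, and likewise for $h_j$. The display is thus $O(\mathcal H^2+r_0^{-2})$. By (7),
$$Q(0,0)\mathcal H^2\lesssim\sum_{x,y}Q(x,y)D_{ij}(x,y).$$
Summing over these transcripts gives the required bound.

*Transcripts with $\mathcal H_R>1$.* Let $\tau$ be the first $t$ with $\mathcal H_t>1$. We claim that
$$Q_{\le\tau}(x_0,y_0)\lesssim\sum_{x,y}Q_{\le\tau}(x,y)\,D_{\le\tau}(x,y).\tag{8}$$
There are three cases.

- Suppose that $Q_\tau(0,0)=0$, or that $|H_\tau|>1$ at $(x_0,y_0)$. Activity gives $w_{\tau,i}w_{\tau,j}\asymp1$ at that corner. Hence $g_{\tau,ij}^2\gtrsim1$ there, and (8) follows.
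- Otherwise $Q_\tau(0,0)\asymp Q_\tau(x_0,y_0)$ by (5). If $|H_\tau|>1$ at another corner $(x,y)$, then (6) gives $Q_\tau(x,y)g_{\tau,ij}^2\gtrsim Q_\tau(0,0)$. Combine this with (7) at time $\tau-1$.
- In the remaining case, $|H_\tau|\le1$ at all corners. Then $1<\mathcal H_\tau\le3$, and (7) at time $\tau$ gives (8).

The value of $\tau$ is determined by the first $\tau$ messages, so the stopped prefixes describe disjoint events. Summing (8) over them yields
$$\Pr_{x_0y_0}\big[\mathcal H_R>1,\ (x_0,y_0)\text{ is active}\big]\lesssim\sum_{x,y}\mathbb E_{xy}D_{ij}.$$
At an active corner, Cauchy–Schwarz gives
$$\Big|U_{ij}-\sum_tc_{t,ij}\Big|\lesssim\sum_t|c_{t,ij}|\big(|\ell_{t,i}|+|\ell_{t,j}|\big)\lesssim\|c_{ij}\|_*.$$
Thus $W_iW_j|1+U_{ij}|\lesssim1+D_{ij}$ there. Since $\pi(s+x+y)\asymp\pi(s)$, bounding the four corners separately completes the proof. ∎

*Proof of Theorem 3.* Multiply (3) by $\pi(\sum_ia_i)Q(a)$ and sum over $a$ and $\Pi$. Lemmas 5 and 7, together with $n^2/r_0^2=Rn$, give
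$$\sum_s\pi(s)|\mathcal A_s|\,\mathbb E_s\Psi^2\lesssim Rn\sum_s\pi(s)|\mathcal A_s|\lesssim Rn\,r_0\max_s|\mathcal A_s|.$$
For $|s|\le r_0\le\sqrt n$, we have $\pi(s)|\mathcal A_s|\gtrsim\max_{s'}|\mathcal A_{s'}|$. Hence
$$\sum_{|s|\le r_0}\mathbb E_s\Psi^2\lesssim n^2/r_0.$$
Sum (2) over $s=-r+2,-r+4,\dots,r-2$, and apply Cauchy–Schwarz and Lemma 6. We obtain
$$\|P_r-P_{-r}\|_1\lesssim\sqrt{RS/n}+\sqrt{r/r_0}+r^2/n.$$
Since $R\le12N/n$, the theorem follows. ∎

## Appendix B. Missing Proof for SWEEP

*Proof of Theorem 1.* Round iterates to a fixed grid with Euclidean error at most $\gamma/2$. Round each gradient to a fixed grid with error at most $L\gamma$. Denote the rounded gradients by $\tilde g_i$ and their average by $\tilde g$.

All further sums are kept exactly. Iterates have norm at most $2\gamma TE$, where $TE=O(L\Delta/\varepsilon^2)$. So the $O(1)$ stored vectors fit in $S/2$ bits, and the bit map fits in the rest.

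A sweep misses a given client with probability at most $1/(12nT)$. All completed sweeps are therefore exact with probability at least $5/6$. We analyze the run in which each sweep returns the exact value of $\tilde g$. It coincides with the actual run on that event.

Each local iterate $x$ of iteration $t$ is within $3E\gamma/2\le3L\gamma/\zeta$ of $x^{t-1}$. Assumption 3 gives
$$\|\tilde g_i(x)-\tilde g_i(x^{t-1})-\tilde g(x)+\tilde g(x^{t-1})\|\le7L\gamma.$$
The error $v^t-\tilde g(x^t)$ is a sum of at most $2b$ martingale differences, each with second moment at most $49L^2\gamma^2/b$. Its expected norm is at most $10L\gamma$. Every local direction $g$ therefore satisfies $\mathbb E\|g-\nabla f(x)\|\le18L\gamma$.

For a rounded step from $x$ to $x'$, smoothness gives
$$f(x')\le f(x)-\tfrac\gamma2\|\nabla f(x)\|+2\gamma\|g-\nabla f(x)\|+2L\gamma^2.$$
Summing over all steps shows that the output $\hat x$ satisfies
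$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2\Delta}{\gamma TE}+76L\gamma<\frac\varepsilon6.$$
By Markov's inequality, the total failure probability is at most $1/3$. The number of draws is $b^2+T(2b+1)$, and $b^2=O(n_S\log(nK))$. The local steps use $O(TE)$ further gradients. ∎

## Appendix C. Missing Proofs for the Lower Bound

Let $r$ be the least integer with $r\ge\sqrt{\min\{S,n\}}$ and $r\equiv n\pmod2$. Set
$$B=n/r\asymp\sqrt{n_S},\qquad k=\lceil C_1\log(nKq)\rceil,\qquad\ell=\lfloor c_1n_S/p\rfloor,$$
where $C_1$ is large and $c_1$ is small. The hypotheses of Theorem 2 ensure that $k\le S$ and $\ell\ge1$.

### C.1 Hiding a key

Draw a uniform *key* $u\in\{\pm1\}^k$. Its *table* is an $n\times k$ sign matrix whose columns are conditionally independent, with column $l$ uniform on $\mathcal A_{ru_l}$. Such tables were used in [7].

**Lemma 8.** *An $S$-bit machine sees the table rows of a random cohort in each of $\ell$ rounds. In each round it proposes up to $q$ vectors $\sigma\in\{\pm1\}^k$. With probability at least $9/10$, all proposals satisfy $\langle\sigma,u\rangle<k/2$. The same holds for one round with a prescribed cohort.*

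*Proof.* Pad the list of proposals with zero vectors to length $\ell q+1$. Put $\beta=1/100$. Let $\bar\sigma(v)$ be the average of the list under weights proportional to $e^{\beta\langle v,\sigma\rangle}$. Then
$$0\le\max_\sigma\langle u,\sigma\rangle\le\langle u,\bar\sigma(u)\rangle+\beta^{-1}\ln(\ell q+1).$$

Fix $l$, and let $v$ be $u$ with coordinate $l$ set to zero. Each normalized weight changes by a factor between $e^{-2\beta}$ and $e^{2\beta}$. Hence $|\bar\sigma_l(u)-\bar\sigma_l(v)|\le e^{2\beta}-1$.

Condition on all columns except column $l$. This fixes $v$. The machine can sample a proposal with the weights for $v$ by adding independent Gumbel variables from its seed to the scores $\beta\langle v,\sigma\rangle$. It need only remember the current winner and its position in the list, which takes at most $2k\le2S$ extra bits. Theorem 3, applied to column $l$ with memory $3S$, gives $\mathbb E[u_l\bar\sigma_l(v)]\le1/100$ when $c_1$ is small.

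Summing over $l$ gives $\mathbb E\max_\sigma\langle u,\sigma\rangle\le k/20$ when $C_1$ is large. Markov's inequality proves the first claim. The second follows because the rows are exchangeable. ∎

### C.2 The hard instance

As in [7, 20], the instance has stages that must be completed in order. We arrange them in a binary tree so that they can reuse coordinates.

Let $T=2^J\ge4$, and number the leaves $1,\dots,T$ from left to right. For $m<T$, *node $m$* is the lowest common ancestor of leaves $m$ and $m+1$. The variable is $x=(z,x_1,\dots,x_J)\in(\mathbb R^k)^{J+1}$. Any remaining coordinates of $\mathbb R^d$ are unused.

Each leaf $m$ has an independent key $u_m$ and table with rows $a_{m,i}$. Put
$$\bar u_m=u_m/\sqrt k,\qquad\xi_{m,i}=Ba_{m,i}/\sqrt k.$$
Then $\|\xi_{m,i}\|=B$ and $\frac1n\sum_i\xi_{m,i}=\bar u_m$.

Each node $m$ has an independent uniform unit vector $v_m$. If the node has height $j$, define
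$$y_m=2\langle v_m,x_j\rangle-\sqrt{1+\|x_j\|^2}.$$
This function of $x_j$ is concave and satisfies
$$1\le\|\nabla y_m\|\le3,\qquad\langle\nabla y_m,x_j\rangle\le y_m+1,\qquad\|\nabla^2y_m\|\le\frac1{\max\{1,y_m\}}.\tag{9}$$

Fix the following smooth functions, with first and second derivatives bounded independently of $k$:

- a step $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative in between;
- $\phi(y)=\psi((y+3)/6)$, so that $\phi'\ge c_0>0$ on $[-2,2]$;
- a radial map $\rho:\mathbb R^k\to\mathbb R^k$ with $\rho(z)=z$ for $\|z\|\le2$, $\|\rho\|\le4$, and $\|D\rho\|\le1$;
- a radial bump $\Lambda:\mathbb R^k\to[0,1]$ that is $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/3$.

Choose positive constants $\delta\le1$ and $\eta\le1/4$ with $\delta\|\nabla\Lambda\|\le1/8$ and $4\eta<\delta c_0$. Put $\varepsilon_0=\eta/4$.

Let $R_j=8\cdot2^{j/2}/j>2$ and $\theta_j(y)=\psi(y/R_j-1)$. Choose smooth nondecreasing functions $b_j$ with $|b_j''|\le C$ such that:

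- $b_j=0$ on $(-\infty,1]$;
- $b_j'(y)\ge y$ on $[2,2R_j]$;
- $b_j$ is concave on $[2R_j,\infty)$ and constant on $[3R_j,\infty)$.

Set $A_0=10$ and $A_j=2A_{j-1}+\sup b_j$. Since $\sup b_j\lesssim2^j/j^2$, we have $A_j\lesssim2^j$.

For client $i$, assign to leaf $m$ the potential
$$-\langle\rho(z),\xi_{m,i}\rangle-\delta\Lambda(z-\bar u_m)\phi(y_m).$$
We call the second term the *lock*, and omit it for $m=T$. Assign to a node $m$ of height $j$ the potential
$$\big(1-\theta_j(y_m)\big)V_{\rm left}+\theta_j(y_m)\big(V_{\rm right}-A_{j-1}\big)-b_j(y_m),\tag{10}$$
where $V_{\rm left},V_{\rm right}$ are the potentials of its children. Finally, define
$$F_i=V_{\rm root}+\frac12\|z\|^2+\frac\eta2\sum_j\|x_j\|^2,\qquad F=\frac1n\sum_iF_i.$$
The average $F$ is given by the same recursion with $\bar u_m$ in place of $\xi_{m,i}$.

**Lemma 9.** *We have $F(0)-\inf F\lesssim T$, $\|\nabla F_i-\nabla F\|\lesssim B$, and $\|\nabla^2F_i\|\lesssim B+J^3$. If $\|\nabla F(x)\|\le\varepsilon_0$, then $\|z\|<2$ and each node $m$ on the path to leaf $T$ satisfies $y_m>2R_j$, where $j$ is its height. In particular, $y_{T-1}>1$.*

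*Proof.* By induction, the averaged potentials at height $j$ take values in $[5-A_j,5]$. This gives the bound on the gap.

By (9), $\theta_j(y_m)$ has gradient $O(1/R_j)$ and Hessian $O(1/R_j^2)$. Likewise, $b_j(y_m)$ has gradient $O(R_j)$ and Hessian $O(1)$. Let $G_j$ and $L_j$ be the largest gradient and Hessian norms of the averaged potentials at height $j$. Then $G_0,L_0\lesssim1$, and
$$G_j\le G_{j-1}+C\Big(\frac{A_{j-1}}{R_j}+R_j\Big),\qquad L_j\le L_{j-1}+C\Big(\frac{G_{j-1}}{R_j}+\frac{A_{j-1}}{R_j^2}+1\Big).$$
Hence $G_j\lesssim j2^{j/2}$ for $j\ge1$, and $L_J\lesssim J^3$.

The difference $F_i-F$ obeys (10) without the terms $A_{j-1}$ and $b_j$. Its values are $O(B)$ at every height, and its first two derivatives are $O(B)$ at the leaves. Since $\sum_j1/R_j<\infty$, they remain $O(B)$ at the root.

Now suppose that $\|\nabla F(x)\|\le\varepsilon_0$, and descend from the root. Assume that the switches $\theta$ above node $m$ are locally constant and select its subtree. Let $j$ be its height. Near $x$, the root potential depends on $x_j$ only through $y_m$, so
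$$\nabla_{x_j}F=\eta x_j-g_m\nabla y_m$$
for a scalar $g_m$. We have $g_m\ge b_j'(y_m)\ge0$, because $V_{\rm right}-V_{\rm left}\le A_{j-1}$ and the lock of leaf $m$ contributes nonnegatively. Taking the inner product with $\nabla y_m$ and using (9) gives
$$g_m<\eta(y_m+2).\tag{11}$$
This excludes $y_m\le-2$ and $y_m\in[2,2R_j]$. Thus $y_m\in(-2,2)$ or $y_m>2R_j$. In either case the switch at $m$ is locally constant, and the descent continues.

It ends at a single leaf $m$, where
$$\nabla_zF=z-D\rho(z)^\top\bar u_m-\delta\phi(y_m)\nabla\Lambda(z-\bar u_m),$$
with the last term absent if $m=T$. It follows that $\|z\|\le5/4$. Hence $D\rho(z)=I$ and $\|z-\bar u_m\|\le1/4$.

If $m<T$, the path turned left at node $m$, so $y_m\in(-2,2)$. The lock then gives $g_m\ge\delta c_0>4\eta$, contradicting (11). Therefore $m=T$. ∎

### C.3 Progress through the stages

**Lemma 10.** *Let $T\le K$. A $(p,q,S)$-algorithm using fewer than $\ell T/8$ rounds outputs a point with $\|\nabla F\|\le\varepsilon_0$ with probability at most $1/2$ over the instance and the run.*

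*Proof.* Define $F_i^{(m)}$ by replacing $\theta_j$ and $b_j$ with zero at all nodes numbered $m$ or higher. It agrees with $F_i$ near every point at which $y_{m'}<1$ for all $m'\ge m$.

The function $F_i^{(m)}$ involves no leaf after $m$, since leaf $m'>m$ lies in the right subtree of node $m'-1$. Say that a query *touches lock $m$* if $\|z-\bar u_m\|\le1/2$. Near any other query, $F_i^{(m)}$ depends only on the earlier tables, on $v_1,\dots,v_{m-1}$, and on row $i$ of table $m$.

Consider an auxiliary run with a pointer $m$, initially $1$. Answer each query using $F_i^{(m)}$. If the query touches lock $m$, increase the pointer after answering. At the end of any round in which this happened, increase the pointer once more. The pointer stops at $T$. Extend the run by idle rounds after the algorithm ends.

A query or output chosen at pointer $m$ is independent of every $v_{m'}$ with $m'\ge m$. The inequality $y_{m'}\ge1$ requires $\langle v_{m'},x_j\rangle>\|x_j\|/2$, which has probability at most $e^{-k/8}$. Take a union bound over the queries, the output and the nodes. With probability at least $9/10$, the auxiliary and actual runs agree, and the output has $y_{T-1}<1$ unless the pointer has reached $T$.

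It remains to bound the progress of the pointer. When it reaches $m$, table $m$ is independent of the entire past, so we may condition on that past. A query touching lock $m$ satisfies $\langle\operatorname{sign}z,u_m\rangle\ge k/2$, since each wrong sign contributes at least $1/k$ to $\|z-\bar u_m\|^2$. Up to the first such query, the run can be simulated from the sampled rows of table $m$ by omitting its lock. Lemma 8 therefore has two consequences.

- If stage $m$ starts at a round boundary, then with probability at least $9/10$ its lock is untouched for $\ell$ rounds. Call such a stage *long*.
- If it starts inside a round, then with probability at least $9/10$ its lock is untouched in that round. Stage $m+1$ then starts at a round boundary.

Group the stages $1,\dots,T-2$ into $T/2-1\ge T/4$ consecutive pairs. For each pair, the probability that it is reached and contains no long stage is at most $1/5$. To reach $T$ in fewer than $\ell T/8$ rounds, more than half of the pairs must be of this kind. By Markov's inequality, this has probability at most $2/5$. Lemma 9 now bounds the success probability by $2/5+1/10$. ∎

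### C.4 Proofs of Theorem 2 and Corollary 4

*Proof of Theorem 2.* For $a$ uniform on $\mathcal A_r$ or $\mathcal A_{-r}$, first consider
$$f_i(x)=\frac\zeta2\|x\|^2+2\varepsilon Ba_i\langle e_1,x\rangle.$$
The initial gap is $2\varepsilon^2/\zeta\le\Delta$. The two cases have disjoint sets of $\varepsilon$-stationary points, so a successful algorithm distinguishes them. Theorem 3 gives $N\gtrsim n_S$. This proves the theorem when $K\lesssim B$.

Otherwise, let $T\ge4$ be the largest power of two not exceeding $c_2K/B$, for a small constant $c_2$. The hypotheses give $(J+1)k\le d$ and $J^3\lesssim\sqrt n\lesssim B$. Define
$$f_i(x)=\frac{\varepsilon\lambda}{\varepsilon_0}F_i(x/\lambda),\qquad\lambda=\frac{C_2B\varepsilon}\zeta.$$
For large $C_2$, Lemma 9 gives $\|\nabla^2f_i\|\le\zeta/2$, which implies Assumptions 1 and 3. The gap is $O(B\varepsilon^2T/\zeta)$, which is at most $\Delta$ for small $c_2$. The stated gradient bounds follow from Lemma 9 and $\|\nabla F(0)\|=1$.

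A point $x$ is $\varepsilon$-stationary for $f$ exactly when $\|\nabla F(x/\lambda)\|\le\varepsilon_0$. Lemma 10 therefore yields
$$N\ge p\ell T/8\gtrsim n_SK/B\gtrsim\sqrt{n_S}\,K.$$
Combining the two lower bounds proves the theorem. ∎

*Proof of Corollary 4.* The quadratic instance is $\zeta$-strongly convex. We check the PL condition for the tree instance.

By Lemma 9, all points with $\|\nabla F\|\le\varepsilon_0$ lie in the region where $\|z\|<2$ and $y_m>2R_j$ along the rightmost path. This includes a global minimizer, which exists because $F$ is coercive. The region is convex, since each $y_m$ is concave. On it, $F$ is $\eta$-strongly convex, since each $b_j$ is concave and nondecreasing there. Hence $F-F^*\lesssim\|\nabla F\|^2$ at all such points.

At any other point, $\|x\|\lesssim\|\nabla F\|+G_J$. Thus
$$F-F^*\lesssim A_J+\|x\|^2\lesssim J^2T+\|\nabla F\|^2\lesssim J^2T\,\|\nabla F\|^2.$$
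After scaling, $f$ satisfies the PL condition with constant at least $c\varepsilon^2/(J^2\Delta)$.

Choose $\varepsilon^2=C_3\mu\Delta\log^2\kappa$ with $C_3$ large. The PL constant is then at least $\mu$, and $K\asymp\kappa/\log^2\kappa$. In both instances, a point with gap at most $\Delta/\kappa$ satisfies $\|\nabla f\|^2\le2\mu\Delta\le\varepsilon^2$. The proof of Theorem 2 now gives the lower bound.

For the upper bound, start from a point with gap at most $\Delta'$ and run SWEEP with accuracy $\sqrt{\mu\Delta'}/2$, so that $K=4\kappa$. Use a sweep to check that the output has gradient norm at most $\sqrt{\mu\Delta'}$, and repeat the run if the check fails. The factor two leaves room for rounding. An accepted point has gap at most $\Delta'/2$. Logarithmically many attempts per halving, with logarithmically longer checking sweeps, make all $\lceil\log_2(\Delta/\varepsilon')\rceil$ halvings succeed with probability at least $2/3$. ∎
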